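\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\tb}{\theta_{\mathrm{bp}}}
\newcommand{\ts}{\theta_{\mathrm{sub}}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Belief Propagation Beats Subset Decoding on the Erasure Channel for Regular SUDOKU Codes with Degrees at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the erasure channel, belief propagation (BP) for SUDOKU codes has been identified with a decoder that passes sets of candidate symbols. The two decoders are shown to have different density evolution thresholds. For every regular code with alphabet size and constraint degree $q\ge3$ and variable degree $d\ge3$, the BP threshold is strictly larger. It equals 1 exactly when $d\ge q$, while the subset threshold is always below 1. When $q\to\infty$ and $d/q\to\alpha\in(0,1)$, the critical fraction of received symbols is asymptotic to $(\alpha-1-\ln\alpha)/d$ for BP and to $(\ln q)/d$ for the subset decoder.
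\end{abstract}

\section{Introduction}

A SUDOKU code replaces each parity check of a low-density parity-check code by the requirement that $q$ variables take all $q$ values of the alphabet. Atkins and Sayir \cite{as} studied long codes of this kind, with each variable in $d$ constraints, on the erasure channel. Their decoder passes sets of candidates and prunes them as a human solver would. They identify it with belief propagation (BP) on the grounds that BP messages are uniform on their supports, and the same is stated in \cite{ss}. This holds for linear codes. For SUDOKU codes the sets are indeed the supports, but the probabilities need not be uniform.

The lost weights never exclude a symbol, so one might expect them to be irrelevant to error-free decoding. This raises three questions, which we answer for $q,d\ge3$:
\begin{itemize}
\item does weighing the candidates raise the threshold? (always, Theorem~\ref{th:strict})
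\item can decoding succeed from an arbitrarily small positive fraction of received symbols? (never for subsets, and for BP exactly when $d\ge q$, Theorem~\ref{th:one})
\item how far apart can the decoders be? (by a factor asymptotic to $(\ln q)/(\alpha-1-\ln\alpha)$ in received symbols when $q\to\infty$ and $d/q\to\alpha\in(0,1)$, Theorem~\ref{th:large}).
\end{itemize}
As in \cite{as}, thresholds are those of density evolution and concern the symbol error probability.

BP was applied to SUDOKU in \cite{mg}, and its zeros are known to be those of arc consistency \cite{dm}. The thresholds in \cite{as,ss} are numerical, for $q\le8$, and belong to the subset decoder. Pruning followed by BP is analysed by the cavity method for weighted hypergraph matchings in \cite{ad}. We know of no earlier proof that the two SUDOKU thresholds differ.

The closest work to Theorem~\ref{th:one} is by Zdeborov\'a and Krzakala \cite{zk}. They argue heuristically that, in binary locked problems, BP goes directly to a planted solution beyond the Kesten--Stigum bound \cite{ks}, which for regular 1-in-$q$ constraints lies at $d=q$. In block models, a few revealed labels give partial recovery above that bound \cite{kms}. Our converse follows the idea of robust reconstruction \cite{jm}. Exponential recursions like the one behind Theorem~\ref{th:large} occur for hidden cliques and communities \cite{dem,hwx}.

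The next section defines the decoders. Section~\ref{sec:fixed} treats fixed degrees and Section~\ref{sec:large} large degrees. Open problems are left to the last section.

\section{Decoders}

Throughout, $q,d\ge3$ and $[q]=\{1,\ldots,q\}$. The erasure probability is $\delta$, and $\epsilon=1-\delta$. In BP, a constraint node maps incoming distributions $p_1,\ldots,p_{q-1}$ to
\begin{equation}
\nu(x)\propto\sum_{\sigma}\prod_{i=1}^{q-1}p_i(\sigma_i),
\label{eq:con}
\end{equation}
where $\sigma$ runs over the orderings of $[q]\setminus\{x\}$. A variable node multiplies $d-1$ such messages with the channel posterior and normalises.

The subset decoder keeps only the supports. A variable node intersects sets. A constraint node keeps $x$ if its input sets have distinct representatives avoiding $x$, which by Hall's theorem is the rule of \cite{as}.

For an example take $q=3$. The inputs $(\frac12,\frac12,0)$ and $(\frac13,\frac13,\frac13)$ both occur on the erasure channel, and (\ref{eq:con}) maps them to $(\frac14,\frac14,\frac12)$. The subset decoder sends $\{1,2,3\}$.

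Density evolution takes place on the tree in which each variable has $d-1$ constraints below it. The $N=(d-1)(q-1)$ other variables of these constraints are its \emph{inputs}. A uniformly random valid assignment is transmitted, and $X$ is the value of the root. Starting from uniform $\mu_0$, the BP message $\mu_t$ is the posterior of $X$ given the first $t$ levels of variables. The subset message $S_t$ is its support.

We say that BP \emph{succeeds} if $\E\mu_t(X)\to1$. Since $\mu_t$ is the posterior, this holds as soon as some sequence of estimators of finite depth has vanishing error probability. The subset decoder succeeds if $\PP(|S_t|=1)\to1$. Success is monotone in $\delta$, and $\tb$ and $\ts$ are the suprema of the successful $\delta$. Any two valid assignments differ by a tree automorphism and a renaming of symbols, so these quantities describe every codeword of a code whose decoding neighbourhoods are trees.

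A \emph{symmetric message} is a posterior $p$ of a uniform symbol $X$ such that the law of $(X,p)$ is invariant under alphabet permutations. All BP messages are symmetric. We write $\E_*$ for expectation when the messages or observations concerned are drawn independently from their marginal laws. Given $X=x$, the message $p$ has density $qp(x)$ with respect to its marginal law. Hence $p(X)>0$ almost surely, and
\begin{equation}
\E[p(a)/p(X)\mid X]\le1\quad\mbox{for all }a.
\label{eq:ratio}
\end{equation}
We measure information by
\[
\chi(p)=q\E p(X)-1=\E_*(qp(1)-1)^2 .
\]
Under $\E_*$, distinct entries of $qp$ have covariance $-\chi(p)/(q-1)$.

\begin{lemma}
For each decoder, the set of successful $\delta$ is open in $[0,1]$. Moreover, $0<\ts<1$.
\label{lem:open}
\end{lemma}
\begin{IEEEproof}
We use the usual Bhattacharyya argument \cite{ru}. Put
\[
Z_t=\E\big[\sqrt{\mu_t(2)/\mu_t(1)}\mid X=1\big]=q\E_*\sqrt{\mu_t(1)\mu_t(2)}.
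\]
Since $1-\E\mu_t(X)=q(q-1)\E_*\mu_t(1)\mu_t(2)$, BP succeeds exactly when $Z_t\to0$. If $X=1$ and the inputs of a constraint have values $X_i$, then $\nu(2)/\nu(1)\le\sum_\sigma\prod_ip_i(\sigma_i)/p_i(X_i)$, and every $\sigma$ in this sum is wrong somewhere. Taking square roots term by term and using (\ref{eq:ratio}) gives $Z_{t+1}\le((q-1)!\,Z_t)^{d-1}$.

A constraint admits a wrong value only if some input set contains $X$. So $y_t=\PP(2\in S_t\mid X=1)$ satisfies
\begin{equation}
y_{t+1}\le((q-1)y_t)^{d-1}.
\label{eq:y}
\end{equation}
As $d-1\ge2$, each decoder succeeds exactly when its quantity drops below a fixed positive constant at some finite $t$. Both quantities are polynomials in $\delta$. This proves openness, and $\ts>0$ follows.

Let $a_t=\PP(|S_t|=1)$ and $b_t=\PP(|S_t|<q)$. Suppose that the root is erased and at most one input set is not the full alphabet. Then the output is full, unless that input is a singleton, in which case it has size $q-1\ge2$. Thus
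\[
a_{t+1}\le\epsilon+N^2b_t^2,\qquad b_{t+1}\le\epsilon+Na_t+N^2b_t^2 .
\]
For small $\epsilon$, induction gives $a_t\le2\epsilon$ and $b_t\le(2N+2)\epsilon$ for all $t$. Hence $\ts<1$.
\end{IEEEproof}

\section{Density Evolution for Fixed Degrees}
\label{sec:fixed}

\begin{theorem}
For all $q\ge3$ and $d\ge3$, $\tb>\ts$.
\label{th:strict}
\end{theorem}

The idea is as follows. At the subset threshold, one extra deduction triggers one more on average. Along such a chain, however, the eliminated candidates have exponentially decreasing BP weight. A BP fixed point cannot supply enough candidates of such small weight.

By Lemma~\ref{lem:open} it suffices to show that BP succeeds at $\delta=\ts$. Until the theorem is proved, \emph{we fix $\delta=\ts$ and assume that BP fails}. The martingale $\mu_t$ converges to the posterior $\mu$ given the whole tree. These limits obey the BP node rules, so their supports obey the subset rules. Write $S$ for the support of $\mu$. By assumption $\PP(|S|\ge2)>0$.

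\subsection{The Cardinality Recursion}

A random set with a symmetric law that contains $X$ is, given $X$ and its size, uniform among such sets. As in \cite{as}, it is therefore enough to follow sizes. We encode their law by the \emph{tail vector} $\mbf u=(u_2,\ldots,u_q)$, where $u_r$ is the probability of size at least $r$. One level of subset decoding acts by a map $F_\delta$, which is polynomial in $(\delta,\mbf u)$ and has $F_\delta(\mbf0)=\mbf0$.

Realise each input set as an initial segment of a random ordering of $[q]$ that begins with the true value. This shows that $F_\delta$ is monotone in $\mbf u$. Let $F=F_{\ts}$. The tail vector $\mbf u^*$ of $S$ is a non-zero fixed point of $F$. The Jacobian of $F$ at $\mbf u^*$ has entries
\[
J_{rk}=N\,\PP(H_{rk}),
\]
where $H_{rk}$ is the event that enlarging one specified input from size $k-1$ to size $k$ takes the output size from below $r$ to at least $r$.

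\begin{lemma}
(a) Every size in $[q]$ has positive probability under $\mbf u^*$, and all entries of $J$ are positive.
(b) There are no tail vector $\mbf u$ and $m\ge1$ with $F^m(\mbf u)>\mbf u$ in every coordinate.
(c) $J$ has spectral radius 1, and its powers are bounded.
\label{lem:crit}
\end{lemma}
\begin{IEEEproof}
(a) Let the root be erased and have value $x$. With positive probability all input sets contain $x$, and then the output is full. Singletons also have positive probability, since $\epsilon>0$. If $r$ inputs of one constraint are singletons and all other inputs are full, the output has size $q-r$. So all sizes occur.

Let the specified input have value $y$, and let the symbol added to it be $x$. Let each other input of its constraint consist of its own value and $y$, and let the inputs of the other constraints be full. Then the output changes from $\{x\}$ to $[q]$. Hence $\PP(H_{rk})>0$.

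(b) Such a $\mbf u$ is non-zero, and by continuity $F_{\delta'}^m(\mbf u)\ge\mbf u$ for some $\delta'<\ts$. By monotonicity, the iterates of $F_{\delta'}^m$ from the all-one vector $\mbf1$ stay above $\mbf u$. The subset decoder would then fail below its threshold.

(c) Let $\rho$ be the spectral radius and $\mbf v>\mbf 0$ the Perron eigenvector. By (a), $\mbf u=\mbf u^*+\eta\mbf v$ is a tail vector for small $\eta$ of either sign, and $F(\mbf u)-\mbf u=\eta(\rho-1)\mbf v+O(\eta^2)$. So (b) forces $\rho=1$, and $J^\ell\mbf v=\mbf v$ bounds the powers.
\end{IEEEproof}

\subsection{Path Equations}

Fix a path of variables $w_0,\ldots,w_\ell=w$ descending from the root. For $i<\ell$, the \emph{side observation} at $w_i$ consists of its channel output and the limiting messages entering its $d-2$ lower constraints off the path. Let $D_i(x)$ be its density, with respect to its marginal law, when $w_i$ has value $x$. We also regard $D_i$ as a diagonal matrix.

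The side observation at the constraint joining $w_i$ and $w_{i+1}$ consists of its $q-2$ other messages. For $x\ne y$, let $(q-1)B_i(x,y)$ be its density when $w_i,w_{i+1}$ have values $x,y$, and put $B_i(x,x)=0$. The matrix $B_i$ is symmetric. Define
\[
M=D_0B_0D_1B_1\cdots D_{\ell-1}B_{\ell-1}.
\]
Under $\E_*$ the factors are independent. The true joint law of $X=x$, $X_w=b$ and the side observations has density $M(x,b)/q$, and $\mu\propto M\mu_w$.

Let $G$ be the event that all entries of $D=D_0$ are positive. The next lemma is where non-uniformity of the messages enters.

\begin{lemma}
$\PP(G)>0$, and there is $\lambda\in(0,1)$ such that all non-negative vectors $f,g$ with disjoint supports satisfy
\begin{multline*}
\E_*\big[\sqrt{\langle f,D\rangle\langle g,D\rangle}\mid G\big]\\
\le\lambda\sqrt{\E_*[\langle f,D\rangle\mid G]\;\E_*[\langle g,D\rangle\mid G]}.
\end{multline*}
\label{lem:gain}
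\end{lemma}
\begin{IEEEproof}
Let $G'\subset G$ be the event that the root is erased, one specified message in its side observation has support $\{1,2\}$, and all the others have full support. This makes sense because $d\ge3$, and $\PP(G')>0$ by Lemma~\ref{lem:crit}(a). The specified variable has its value in $\{1,2\}$ with probability $1/(q-1)$ if $X=1$, and $2/(q-1)$ if $X=3$. Hence $\E_*[D(3);G']=2\E_*[D(1);G']$. So $D$ is not almost surely a constant vector on $G$.

By homogeneity we may take $f,g$ to be probability vectors, and by compactness it suffices to exclude equality in the Cauchy--Schwarz inequality. Since $D$ is exchangeable on $G$, equality would make $f-g$ orthogonal to every permutation of $D$, almost surely on $G$. As $f-g$ has two different entries, comparing permutations that differ by a transposition would show that $D$ is constant.
\end{IEEEproof}

\begin{lemma}
As $\ell\to\infty$,
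\[
\Lambda_\ell:=N^\ell\!\sum_{x,b,j,a}\!\E_*\big[\sqrt{M(x,b)M(j,a)};\,M(j,b)=0\big]\to0 .
\]
\label{lem:path}
\end{lemma}
\begin{IEEEproof}
Fix $x,b,j,a$, and let $A$ be the event that $M(j,b)=0$, $M(x,b)>0$ and $M(j,a)>0$. Let $K$ count the $D_i$ with full support. Condition on the zero patterns of all the factors. These determine $A$ and $K$, and leave the factors independent.

On $A$, replace the factors one at a time by their conditional means, which have the same zero patterns. Both $M(x,b)$ and $M(j,a)$ are linear in each factor, so by Cauchy--Schwarz no replacement decreases the expected square root. If the factor is a $D_i$ with full support, write $M=LD_iR$. The two entries are then $\langle f,D_i\rangle$ and $\langle g,D_i\rangle$, with
\[
f(y)=L(x,y)R(y,b),\qquad g(y)=L(j,y)R(y,a).
\]
These have disjoint supports, since $f(y)g(y)>0$ would give $M(j,b)>0$. So Lemma~\ref{lem:gain} applies $K$ times. A further use of Cauchy--Schwarz, over the patterns, bounds the summand by
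\begin{equation}
\big(\E_*[\lambda^{2K}M(x,b);A]\;\E_*[M(j,a);A]\big)^{1/2}.
\label{eq:cs}
\end{equation}

Let $\Delta$ be the number of symbols that leave the set at the root when the set at $w$ is changed from $[q]$ to $\{X_w\}$. It counts the non-zero rows $j$ of $M$ with $M(j,X_w)=0$. Hence the first expectation in (\ref{eq:cs}) is at most $q\E[\lambda^{2K}\Delta]$.

For the second, write $M=D_0M'$. On $A$ we have $D_0(j)>0$, so $M'(j,b)=0$ and $M'(x,b)>0$. Now $\E_*D_0(j)=1$, and $M'$ has the same law as its transpose. The second expectation is therefore at most
\[
\E_*[M'(a,j);\,M'(b,j)=0,\,M'(b,x)>0].
\]
Multiplying by $\E_*[D_0(a);G]=\PP(G)$ puts $D_0$ back on the event $G$, where it changes no zeros. So the last display is at most $q\E\Delta/\PP(G)$.

It remains to compute $\E[s^K\Delta]$ for $0<s\le1$. By alphabet symmetry, the set at each path variable is uniform among those of its size containing its value, even given the sizes and the events $G$ further down. So the law of the size, weighted by $s$ at each occurrence of $G$, evolves up the path by a fixed kernel. Its row sums are equal, because $G$ does not depend on the set arriving along the path. On differences of measures of equal mass, in tail coordinates, it acts as $J(s)/N$, where
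\[
J(s)_{rk}=N\,\E[s^{1_G};H_{rk}].
\]
The starting sizes $q$ and $1$ differ by the tail vector $\mbf1$, whence
\[
N^\ell\,\E[s^K\Delta]=\mbf1^TJ(s)^\ell\mbf1 .
\]
For $s=1$ this is bounded, by Lemma~\ref{lem:crit}(c). The configuration that gave $\PP(H_{rk})>0$ lies in $G$. So for $s=\lambda^2$ we have $J(s)\mbf v<\mbf v$ in every coordinate, and the expression tends to 0. Now apply (\ref{eq:cs}).
\end{IEEEproof}

\subsection{Separation of the Thresholds}

A \emph{refinement} is a random set $S'$ with $X\in S'\subseteq S$ such that the law of $(X,\mu,S')$ is invariant under alphabet permutations. Put
\[
\beta=\PP(S'\ne S),\quad \phi=\!\sum_{a\in S\setminus S'}\!\sqrt{\frac{\mu(a)}{\mu(X)}},\quad\Phi=\E\phi .
\]
At each variable $w$ of depth $\ell$, draw $S'_w$ independently from the conditional law of $S'$ given $(X_w,\mu_w)$. Running the subset decoder from there to the root produces a new refinement, whose tail vector is the image of the old one under $F^\ell$.

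\begin{lemma}
The new refinement has $\Phi_{\mathrm{new}}\le(\Lambda_\ell+C_\ell\sqrt\beta)\,\Phi$, where $C_\ell$ depends only on $q,d,\ell$.
\label{lem:contract}
\end{lemma}
\begin{IEEEproof}
Call $w$ altered if $S'_w\neq S_w$. If nothing is altered, nothing is removed at the root.

Suppose that only $w$ is altered and that $j$ is removed at the root. Then $M(j,a)=0$ for all $a\in S'_w$, including $a=X_w$. From $\mu\propto M\mu_w$ we get
\[
\sqrt{\frac{\mu(j)}{\mu(X)}}\le\phi_w\,1_{\{M(j,X_w)=0\}}\sum_a\sqrt{\frac{M(j,a)}{M(X,X_w)}}.
\]
Given $X$, $X_w$ and $M$, the mean of $\phi_w$ is $\Phi$. Take expectations using the density $M(x,b)/q$, and sum over $j$ and $w$. The total is at most $\Lambda_\ell\Phi$.

Suppose that at least two variables are altered. We have
\[
\sqrt{\frac{\mu(j)}{\mu(X)}}\le\sum_\sigma\prod_w\sqrt{\frac{\mu_w(\sigma_w)}{\mu_w(X_w)}},
\]
where $\sigma$ runs over the valid assignments down to depth $\ell$ that have root value $j$ and agree with the channel outputs above depth $\ell$. If $j$ is removed, each non-zero term has $\sigma_w\in S_w\setminus S'_w$ for some $w$, and some other $w'$ is altered.

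Fix $(\sigma,w,w')$ and the transmitted values down to depth $\ell$. The factors, with these two conditions attached, are independent. The one at $w$ has mean at most $\Phi$. By (\ref{eq:ratio}) and Cauchy--Schwarz, the one at $w'$ has mean at most $\sqrt\beta$ and the others at most 1. The number of triples is bounded in terms of $q,d,\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:strict}]
Fix $\ell$ with $\Lambda_\ell\le1/4$. For every refinement and every $\tau>0$,
\[
\beta\le\PP\big(\min_{a\in S}\mu(a)<\tau\big)+\Phi/\sqrt\tau .
\]
The first term does not depend on the refinement and vanishes as $\tau\to0$. So $\beta\to0$ uniformly as $\Phi\to0$. By Lemma~\ref{lem:contract}, there is $\Phi_0>0$ such that $\Phi\le\Phi_0$ implies $\Phi_{\mathrm{new}}\le\Phi/2$.

Start from the refinement that equals $\{X\}$ with probability $\eta$, independently of everything else, and equals $S$ otherwise. Its tail vector is $\mbf u=(1-\eta)\mbf u^*$, and $\Phi\le\eta q\le\Phi_0$ for small $\eta>0$. Under iteration $\Phi\to0$, so $\beta\to0$, so $F^{m\ell}(\mbf u)\to\mbf u^*$. But $\mbf u^*>\mbf u$ in every coordinate, which contradicts Lemma~\ref{lem:crit}(b). Hence BP succeeds at $\ts$.
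\end{IEEEproof}

\subsection{Codes with Threshold One}

\begin{theorem}
For all $q\ge3$ and $d\ge3$,
\[
\tb\ge\min\{1,(d-1)/(q-1)\},
\]
and $\tb=1$ if and only if $d\ge q$.
\label{th:one}
\end{theorem}
\begin{IEEEproof}
Let $\gamma=(d-1)/(q-1)$ and $\delta<1$. Let $e_x$ be the unit vectors of $\mathbb R^q$. We build estimates $V$ with $\E[V\mid X]=e_X$ and follow $m=\E\|V-e_X\|^2$. Start with $V=e_X/\epsilon$ if the symbol is received and $V=0$ otherwise, so that $m_1=\delta/\epsilon$.

The unit vectors of the values in a constraint sum to the all-one vector. So a constraint can send $(1,\ldots,1)-\sum_iV_i$, which is unbiased with error $(q-1)m$. A received variable sends $e_X$, and an erased one averages its $d-1$ incoming estimates. Thus $m_{t+1}=(\delta/\gamma)m_t$. The largest coordinate of $V$ is wrong with probability at most $2m_t$. So BP succeeds whenever $\delta<\min\{1,\gamma\}$.

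Now let $d<q$, so that $\gamma<1$. Below, $C$ denotes constants depending on $q,d$. Write the $N$ input messages as $qp_i=1+\xi_i$, and put $\chi=\chi(\mu_t)$. Their joint density given $X=x$ is affine in each $\xi_i$:
\[
L(x)=1-\frac1{q-1}\sum_i\xi_i(x)+\mbox{terms of degree}\ge2 .
\]
Terms involving different sets of inputs are orthogonal under $\E_*$. Since $N/(q-1)^2=\gamma$, we get $\E_*(L(x)-1)^2\le\gamma\chi+C\chi^2$.

Let $\bar L$ be the average of $L(x)$ over $x$. The posterior based on the inputs has parameter
\[
\E_*\Big[\frac1{q\bar L}\sum_x(L(x)-\bar L)^2\Big],
\]
and the integrand is at most $C$. Now $\bar L$ has no linear terms. So $\bar L\ge1-C\tau$ unless two inputs have $\|\xi_i\|_\infty>\tau$, which has probability at most $C\chi^2/\tau^4$. Also $\sum_x(L(x)-\bar L)^2\le\sum_x(L(x)-1)^2$. Including the channel,
\[
\chi(\mu_{t+1})\le q\epsilon+\frac{\gamma\chi+C\chi^2}{1-C\tau}+\frac{C\chi^2}{\tau^4}.
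\]
Choose $\tau$, then $\chi_0$, then $\epsilon$ small and positive. The bound $\chi(\mu_t)\le\chi_0$ is then preserved, and BP fails.
\end{IEEEproof}

\section{Density Evolution for Large Degrees}
\label{sec:large}

\begin{theorem}
If $q\to\infty$ and $d/q\to\alpha\in(0,1)$, then
\[
d(1-\tb)\to\alpha-1-\ln\alpha,\qquad\frac{d(1-\ts)}{\ln q}\to1 .
\]
\label{th:large}
\end{theorem}

For BP we take $\epsilon=\kappa/d$ with $\kappa>0$ fixed, and put
\[
g(x)=\kappa+\alpha(e^x-1),\qquad\kappa^*=\alpha-1-\ln\alpha .
\]
The minimum of $g(x)-x$ is $\kappa-\kappa^*$, attained at $x^*=-\ln\alpha$. The first two subsections show that, for large $q$, BP fails if $\kappa<\kappa^*$. The third shows that it succeeds if $\kappa>\kappa^*$, and the fourth treats subsets.

\subsection{Constraint Node Equations}

\begin{lemma}
Fix $A$. Let a constraint receive copies of a symmetric message $p$ with $\chi=\chi(p)\le A$, independent given the transmitted values. Then, uniformly in the law of $p$,
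\[
\chi(\nu)\le\frac{\chi+o(1)}q,\qquad\E(q\nu(X)-3)_+=O(q^{-2}).
\]
\label{lem:con}
\end{lemma}
\begin{IEEEproof}
We may assume that $p$ has positive entries. Indeed, replacing $p$ by an independent copy with probability $\eta$ gives an observation $p'$ with posterior $(1-\eta)p'+\eta/q$. This does not increase $\chi$, and both left-hand sides converge as $\eta\to0$.

Condition on $X=q$ and put $n=q-1$. The input values $X_i$ are a random permutation of $[n]$. Let $\tilde p_i$ be the normalised restriction of $p_i$ to $[n]$, and put
\[
\omega_i=\frac{np_i(q)}{1-p_i(q)},\qquad\Omega=1+\sum_{i=1}^n\omega_i .
\]
Given $X_i=k$, the density of $p_i$ factors as $\frac qn(1-p_i(q))\cdot n\tilde p_i(k)$. So the $\omega_i$ are i.i.d.\ and independent of the permutation, with the first factor as their density. Also $\tilde p_i$ is a symmetric message on $[n]$, both unconditionally and given $\omega_i$. Call its conditional parameter $\tilde\chi(\omega_i)$.

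Considering $p(q)\le1/2$ and $p(q)>1/2$ separately gives $\|\tilde p\|_2^2\le4\|p\|_2^2$. By exchangeability, $\E_*[qp(q)\|p\|_2^2]=\E_*\|p\|_2^2=(1+\chi)/q$. As $\omega_i$ times its density is $qp_i(q)$, we obtain
\begin{equation}
\E\tilde\chi(\omega_i)\le4+4A,\qquad\E[\omega_i\tilde\chi(\omega_i)]\le4+4A .
\label{eq:restr}
\end{equation}

Next, $\omega_i\ge np_i(q)$, which has mean $1-(1+\chi)/q$ and second moment at most $1+A$. Chernoff's method, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, shows that $B=\Omega-\omega_1\ge1$ satisfies
\begin{equation}
\PP(B<q-q^{2/3})\le\exp(-cq^{1/3})
\label{eq:tail}
\end{equation}
for large $q$, where $c=c(A)>0$.

Let $\nu_i$ be the output of a constraint on the alphabet $[n]$ with inputs $(\tilde p_j)_{j\ne i}$, and put $T_i=n\langle\tilde p_i,\nu_i\rangle$. Sort the terms of (\ref{eq:con}) by the input that takes the symbol $q$, as in the matching recursion of \cite{hl}. This gives $1/\nu(q)=1+\sum_i\omega_i/T_i$. By Cauchy--Schwarz,
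\begin{equation}
q\nu(q)\le\frac q\Omega+\frac q{\Omega^2}\sum_i\omega_i(T_i-1).
\label{eq:split}
\end{equation}

Consider the first term. Since $1=\E[1/\Omega]+n\E[\omega_1/\Omega]$,
\[
\E\frac q\Omega-1=n\E\frac{1-\omega_1}{B+\omega_1}=q\,\E_B\E_*[(1-qz)\psi(z)],
\]
where $z=p_1(q)$ and $\psi(z)=(1-z)/(B(1-z)+nz)$. We may subtract $\psi(1/q)$ from $\psi(z)$, and $|\psi'|\le n/\min(B,n)^2$. By (\ref{eq:tail}),
\[
\E\frac q\Omega-1\le\chi\,\E\frac n{\min(B,n)^2}=\frac{\chi+o(1)}q .
\]

Let $R$ be the mean of the second term of (\ref{eq:split}). Given $\omega=(\omega_1,\ldots,\omega_n)$, the vectors $\tilde p_i$ and $\nu_i$ are symmetric messages about $X_i$, independent given $X_i$. Their joint density with respect to the product of their marginals is $T_i$. Hence
\[
\E[T_i-1\mid\omega]=\E_*[(T_i-1)^2\mid\omega]=\frac{\tilde\chi(\omega_i)\,\chi(\nu_i\mid\omega)}{n-1}.
\]
Here $\chi(\nu_i\mid\omega)$ does not depend on $\omega_i$, is at most $q$, and has mean $\chi(\nu_i)$. So (\ref{eq:restr}) and (\ref{eq:tail}) give $R=O(\chi(\nu_1)/q+q^{-2})$.

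Let $f_q(A)$ be the supremum of $\chi(\nu)$ under our hypothesis. We have shown that
\[
f_q(A)\le C_A\big(1+f_{q-1}(4+4A)\big)/q
\]
for every $A$. The trivial bound $f_q\le q$ gives $f_q(A)=O(1)$ for every $A$, and a second application gives $f_q(A)=O(1/q)$. Thus $R=O(q^{-2})$, which proves the first claim.

Finally, $T(T-2)_+\le(T-1)^2$, so $\E[(T_i-2)_+\mid\omega]\le\E[T_i-1\mid\omega]$. By (\ref{eq:split}),
\[
q\nu(q)\le\frac{2q}\Omega+\frac q{\Omega^2}\sum_i\omega_i(T_i-2)_+ .
\]
Therefore $\E(q\nu(q)-3)_+\le R+q\PP(\Omega<2q/3)=O(q^{-2})$.
\end{IEEEproof}

\subsection{Variable Node Equations}

Suppose that $\chi=\chi(\mu_t)\le x^*/\alpha$. Let $h_1,\ldots,h_{d-1}$ be $q$ times the constraint outputs. Put $L(x)=\prod_ch_c(x)$, with average $\bar L$ over $x$. Then
\begin{equation}
1+\chi(\mu_{t+1})=\epsilon q+\delta\,\E_*\frac{\sum_xL(x)^2}{\sum_xL(x)} .
\label{eq:var}
\end{equation}
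By Lemma~\ref{lem:con}, $\E_*L(x)^2=(1+\chi(\nu))^{d-1}\le e^{\alpha\chi}+o(1)$. For $x\neq y$ we have $\E_*L(x)L(y)\le1$, so $\bar L$ has mean 1 and variance $O(1/q)$. The event $Q=\{\bar L<1-q^{-1/12}\}$ thus has probability $O(q^{-5/6})$ under $\E_*$. Its complement contributes at most $e^{\alpha\chi}+o(1)$ to the expectation in (\ref{eq:var}).

On $Q$ we bound the ratio by $\max_xL(x)$. Write $h=h_c(x)$. The second claim of Lemma~\ref{lem:con} gives $\E_*[h^2;h>4]=O(q^{-2})$. Also $h^31_{\{h\le4\}}\le1+3(h-1)+6(h-1)^2$, so $\E_*[h^3;h\le4]\le1+6\chi(\nu)$. Hence
\begin{align*}
\E_*[L(x)^2;\ \mbox{some }h_c(x)>4]&=O(1/q),\\
\E_*[L(x)^3;\ \mbox{all }h_c(x)\le4]&=O(1).
\end{align*}
Splitting at $L(x)=q^{1/3}$ gives $\E_*\max_xL(x)^2=O(q^{2/3})$. By Cauchy--Schwarz, $Q$ contributes $O(q^{-1/12})$. Therefore
\[
\alpha\chi(\mu_{t+1})\le g(\alpha\chi(\mu_t))+o(1),
\]
with an error independent of $t$. If $\kappa<\kappa^*$ then $g(x^*)<x^*$. For large $q$, induction gives $\alpha\chi(\mu_t)\le x^*$ for all $t$. So $\E\mu_t(X)=O(1/q)$, and BP fails.

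\subsection{Reaching the Threshold}

Let $\kappa>\kappa^*$. By symmetry it suffices, for each large $q$, to test whether $X=1$ with vanishing error. Our statistics use only the positions where a 1 was received, and independent randomness. Their laws thus depend only on whether $X=1$. If $X=1$ no input has value 1, and otherwise exactly $d-1$ do.

Call $a\ge0$ \emph{attainable} if there are statistics $V$ of a bounded number of levels strictly below the root, bounded uniformly in $q$, with
\begin{gather*}
\E[V\mid X\ne1]=0,\qquad\E[V^2\mid X\ne1]\to1,\\
\E[V\mid X=1]\to\sqrt a .
\end{gather*}
A random sign attains 0. Given an attainable $a$, put $m=\sqrt{\alpha a}$ and $W=-N^{-1/2}\sum_iV_i$, summed over the inputs. Let $H$ be the event that no input is received as a 1.

We apply the central limit theorem. If $X=1$, then $H$ is certain and $W\Rightarrow\mathcal N(0,1)$. If $X\ne1$, then $\PP(H)\to e^{-\kappa}$ and, independently of $H$, $W\Rightarrow\mathcal N(-m,1)$. The likelihood ratio of these two limit laws is
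\[
Y=1_H\exp(\kappa+mW+m^2/2).
\]
Under the second law it has mean 1 and variance $e^{\kappa+m^2}-1$. Under the first it has mean $e^{\kappa+m^2}$. Standardising $\min(Y,y)$ for a large constant $y$ therefore attains values arbitrarily close to $e^{\kappa+\alpha a}-1$.

In terms of $x=\kappa+\alpha a$, this step is $x\mapsto g(x)\ge x+\kappa-\kappa^*$. So arbitrarily large $a$ are attainable. For large $q$, the test $W>-m/2$ then has both error probabilities below any prescribed constant.

Now take a test with both error probabilities at most $\pi\le1/4$, and count the inputs that it declares to be 1. The means of this count under the two hypotheses differ by at least $(d-1)/2$, and its variance is at most $N\pi$. Compare the count with the midpoint of the means. By Bernstein's inequality, the new test has errors at most
\[
\exp\big(-c/(\pi+1/q)\big),\qquad c=c(\alpha)>0 .
\]
Starting below a suitable constant, the bound $\pi$ halves at each level until it is at most $1/q$. One more level brings it to $e^{-cq/2}$.

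From then on, declare $X=1$ when the count is below $(d-1)/2$. A mistake requires at least two mistakes among the inputs, so $\pi$ is replaced by $N^2\pi^2$. For large fixed $q$ the errors tend to 0, and BP succeeds.

\subsection{The Subset Decoder}

Fix $\eta\in(0,1)$, and first let $\epsilon=(1+\eta)(\ln q)/d$. A wrong symbol survives only if the $d-1$ inputs carrying it are erased. So $qy_2\le q\delta^{d-1}\to0$, and (\ref{eq:y}) gives success for large $q$.

Now let $\epsilon=(1-\eta)(\ln q)/d$, $s=\lceil q^{\eta/2}\rceil$ and $\epsilon'=\epsilon+1/q$. We show by induction that $\PP(|S_t|\le s)\le\epsilon'$ for large $q$. This is clear for $t=0$. For the step, monotonicity lets us assume that each input is a singleton with probability $\epsilon'$, and otherwise holds its value and $s$ further random symbols.

Consider one constraint with $n$ non-singleton inputs. Except with exponentially small probability, $n\ge q/2$. Take their values and $X$ as vertices, and draw an arc from each input value to the vertices in its set. If a directed path leads from $j$ to $X$, shifting values along it shows that $j$ is in the output.

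If exactly $b\ge1$ vertices have no such path, their sets avoid the other $k=n+1-b$ vertices. Since $\binom nb\le q^{\min(b,k)}$ and $bk\ge\min(b,k)q/4$, the probability of this for some $b$ is at most
\[
\sum_{b=1}^n\binom nb e^{-bks/q}\le q^2e^{-s/4}.
\]

So, except with probability $o(1/q)$, an erased root retains every wrong symbol whose $d-1$ carriers are all non-singletons. The number of these symbols is binomial, with mean $(q-1)(1-\epsilon')^{d-1}=q^{\eta+o(1)}$. By Chernoff's bound it exceeds $s$ except with probability $o(1/q)$. This closes the induction, so the subset decoder fails. Theorem~\ref{th:large} is proved.

\subsection{Results and Discussion}

Table~\ref{tbl} shows the consequences for the codes of \cite{as}. The two published sets of values for $\ts$ disagree, and our proofs use neither.

\begin{table}[h!]
\centering
\begin{tabular}{|c|c||c|c|c|}
\hline
$q$ & $d$ & $\ts$ in \cite{as} & $\ts$ in \cite{ss} & proved here \\ \hline\hline
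3 & 3 & 0.98426 & 0.8836 & $\ts<\tb=1$ \\ \hline
4 & 3 & 0.94142 & 0.7251 & $\ts<\tb<1$ \\ \hline
5 & 3 & 0.89843 & 0.6209 & $\ts<\tb<1$ \\ \hline
6 & 3 & 0.86026 & 0.5492 & $\ts<\tb<1$ \\ \hline
\end{tabular}
\caption{Reported subset thresholds and the BP threshold}
\label{tbl}
\end{table}

Between the two thresholds, a positive fraction of the messages keep a wrong candidate at every iteration. The weight of these candidates nevertheless tends to zero, so BP finds the symbols without ever deducing them.

We make no claim about rates. Vontobel's Bethe estimate of the rate, reported in \cite{ss}, is zero when $d\ge q$ and in the regime of Theorem~\ref{th:large}. Those results are best read as counting the clues needed to solve a long puzzle. Theorem~\ref{th:strict} also covers parameters with positive estimated rate, such as $d=3$ and $q\ge12$.

\section{Conclusion}

For regular SUDOKU codes with $q,d\ge3$, soft information raises the threshold even though the erasure channel supplies none. The constraints create it, and tracking cardinalities discards it. When $d/q$ tends to a constant in $(0,1)$, this costs a factor of order $\ln q$ in received symbols.

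Our proof of Theorem~\ref{th:strict} gives no numerical bound on the gap, and the value of $\tb$ for fixed $d<q$ remains open. We have also left out $d=2$, where a path variable has no side constraint and Lemma~\ref{lem:gain} fails.

\end{document}
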